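# Global convergence of the modified Liu-Storey method with strong Wolfe steps, or weak Wolfe steps and μ ≥ 2: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the convergence theorem of Cao and Wang for the modified Liu-Storey formula with parameter $\mu>1$. For a function with a bounded level set and a Lipschitz gradient near that set, we obtain $\liminf\|g_k\|=0$ under the strong Wolfe-Powell line search. Under the weak line search we obtain it when $\mu\geqslant2$ or sufficient descent holds. One summation by parts and the arithmetic-geometric mean inequality replace the usual analysis of blocks of iterations. In the remaining range, the weak line search with $1<\mu<2$, the original statement is shown to be false.

**Key words:** unconstrained optimization; conjugate gradient method; Wolfe-Powell line search; global convergence

## 0 Introduction

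We study the problem $\min_{x\in\mathbf R^n}f(x)$, where $f$ has a continuous gradient $g$. Write $g_k=g(x_k)$. A conjugate gradient method takes the steps

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\quad \alpha_k>0, \tag{0.1}$$

along the directions

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\geqslant2). \tag{0.2}$$

Fix $0<\delta<\sigma<1$. The weak Wolfe-Powell (WWP) line search accepts $\alpha_k$ when

$$f(x_{k+1})-f(x_k)\leqslant\delta\alpha_kg_k^{\mathrm T}d_k, \tag{0.3}$$

$$g_{k+1}^{\mathrm T}d_k\geqslant\sigma g_k^{\mathrm T}d_k. \tag{0.4}$$

The strong (SWP) line search tightens (0.4) to

$$|g_{k+1}^{\mathrm T}d_k|\leqslant-\sigma g_k^{\mathrm T}d_k. \tag{0.5}$$

Cao and Wang [1] modified the Liu-Storey choice of $\beta_k$ [2]. Their formula has the numerator of Wei, Yao and Liu [3] and a parameter $\mu>1$ in the denominator. Their main result [1, Theorem 2.3] asserts that $\liminf\|g_k\|=0$ for either line search with $\sigma<1/2$, under the Assumption of Section 1.

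Their proof quotes three lemmas that go back to Gilbert and Nocedal [4]. These show that the directions turn slowly, that some blocks of consecutive iterations consist mostly of long steps, and that such blocks cannot fit in the level set. The same scheme appears in recent work such as [5]. The simplest earlier version known to us is that of Hager and Zhang [6], written for a different formula. They bound $\beta_{k+1}$ by a multiple of $\|s_k\|$ and bound the path length in blocks of a suitable size. They then expand $\|d_k\|^2$ into a sum of products and estimate these block by block with the arithmetic-geometric mean inequality.

We keep the slow turning from [4], and the bound on $\beta_{k+1}$ and the use of means from [6]. The new step is a summation by parts over the whole run, which shows that failure of convergence would force the average step length to zero. A contradiction then follows in one line. No blocks, counting of long steps, summability of direction changes or expansion of the recurrence are needed.

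The statement in [1] requires one correction. Its descent estimate uses (0.5), so the argument there covers only SWP. We prove the assertion for SWP with every $\mu>1$ and for WWP with every $\mu\geqslant2$, allowing all $\sigma<1$. For WWP with $1<\mu<2$ it is false as stated, and we prove it under the sufficient descent condition on which [1] relies.

Section 1 states the method and the assumptions. Section 2 contains the complete convergence proof. Section 3, which that proof does not use, gives the counterexamples.

## 1 The modified Liu-Storey method

For $\mu>1$, the formula of [1] is

$$\beta_k=\frac{g_k^{\mathrm T}\bar y_{k-1}}{\mu|g_k^{\mathrm T}d_{k-1}|-g_{k-1}^{\mathrm T}d_{k-1}},\qquad \bar y_{k-1}=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}. \tag{1.1}$$

**Algorithm**

Step 0 Choose $x_1\in\mathbf R^n$ and put $k=1$.

Step 1 Stop if $g_k=0$. Otherwise form $d_k$ from (0.2) and (1.1).

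Step 2 Take any $\alpha_k>0$ accepted by the line search (WWP or SWP), and form $x_{k+1}$ from (0.1).

Step 3 Increase $k$ by one and return to Step 1.

A run that stops at Step 1 has found a stationary point, so we suppose that $g_k\ne0$ throughout.

**Assumption**

(i) The set $\Omega=\{x:f(x)\leqslant f(x_1)\}$ is bounded.

(ii) The gradient is Lipschitz, with constant $L>0$, on a neighborhood of $\Omega$.

Thus $f$ is bounded below, and there are constants with $\|x\|\leqslant B$ and $\|g(x)\|\leqslant\bar\gamma$ on $\Omega$.

We use the notation

$$a_k=-g_k^{\mathrm T}d_k,\qquad t_k=g_k^{\mathrm T}d_{k-1},\qquad D_k=\mu|t_k|+a_{k-1},\qquad \omega_k=1-\frac{g_k^{\mathrm T}g_{k-1}}{\|g_k\|\|g_{k-1}\|}\in[0,2].$$

For $k\geqslant 2$, (1.1) and (0.2) give

$$\beta_k=\frac{\omega_k\|g_k\|^2}{D_k},\qquad a_k=\|g_k\|^2\Big(1-\frac{\omega_kt_k}{D_k}\Big). \tag{1.2}$$

## 2 Convergence analysis of the Algorithm

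We begin with two standard estimates. The first concerns the sufficient descent condition: for some $c>0$,

$$a_k\geqslant c\|g_k\|^2\quad\text{for all }k. \tag{2.1}$$

**Theorem 2.1** Let the Algorithm use SWP, or WWP with $\mu\geqslant2$. Then $a_k>0$ and $\beta_{k+1}\geqslant0$ for all $k$. Moreover (2.1) holds, except possibly for WWP with $\mu=2$.

**Proof** We have $a_1=\|g_1\|^2$. Suppose $a_{k-1}>0$. Then $D_k>0$, so $\beta_k\geqslant0$. Also $D_k\geqslant\nu|t_k|$, where $\nu=\mu$ for WWP and $\nu=\mu+1/\sigma>2$ for SWP. If $\nu>2$, then (1.2) gives $a_k\geqslant(1-2/\nu)\|g_k\|^2>0$. In the remaining case $\mu=2$, the strict inequality $D_k>2|t_k|$ gives $a_k>0$. ∎

Whenever all $a_k$ are positive, (0.3) keeps the iterates in $\Omega$. The second estimate is a weak form of Zoutendijk's condition (see [4]).

**Theorem 2.2** Let the Assumption hold, and let $a_k>0$ for all $k$. Then, for either line search, $r_k:=\|d_k\|/a_k\to\infty$.

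**Proof** By (0.4), $(1-\sigma)a_k\leqslant(g_{k+1}-g_k)^{\mathrm T}d_k\leqslant L\alpha_k\|d_k\|^2$. Hence (0.3) gives

$$f(x_k)-f(x_{k+1})\geqslant\delta\alpha_ka_k\geqslant\frac{\delta(1-\sigma)}{L\,r_k^{2}}.$$

The left side tends to zero, since $f(x_k)$ decreases and is bounded below. ∎

The next lemma replaces the block arguments of [4] and [6].

**Lemma 2.1** In (0.1) and (0.2), let $\{x_k\}$ and $\{g_k\}$ be bounded, with $\beta_k\geqslant0$ and $d_k\neq0$. If $\|d_k\|\to\infty$, then

$$\frac1m\sum_{k=1}^m\|s_k\|\to0\qquad(m\to\infty).$$

**Proof** Put $u_k=d_k/\|d_k\|$. By (0.2), $u_k+g_k/\|d_k\|=q_ku_{k-1}$ with $q_k\geqslant0$. Taking norms gives $q_k\to1$, and so $u_k-u_{k-1}\to0$. Summation by parts now yields

$$\sum_{k=1}^m\|s_k\|=\sum_{k=1}^mu_k^{\mathrm T}(x_{k+1}-x_k)=u_m^{\mathrm T}x_{m+1}-u_1^{\mathrm T}x_1-\sum_{k=2}^m(u_k-u_{k-1})^{\mathrm T}x_k=o(m).\qquad∎$$

We can now prove the main result.

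**Theorem 2.3** Let the Assumption hold, with $0<\delta<\sigma<1$ and $\mu>1$. Suppose that the Algorithm uses

(a) SWP; or

(b) WWP with $\mu\geqslant2$; or

(c) WWP, and its directions satisfy (2.1).

Then $\liminf_{k\to\infty}\|g_k\|=0$.

**Proof** In each case all $a_k$ are positive and all $\beta_k$ are nonnegative. Suppose that $\|g_k\|\geqslant\gamma>0$ for all $k$. Since

$$\|\bar y_k\|\leqslant\|g_{k+1}-g_k\|+\big|\|g_k\|-\|g_{k+1}\|\big|\leqslant2L\|s_k\|,$$

we have

$$\omega_{k+1}=\frac{g_{k+1}^{\mathrm T}\bar y_k}{\|g_{k+1}\|^2}\leqslant\frac{2L}{\gamma}\|s_k\|. \tag{2.2}$$

First let (2.1) hold, so that $a_k\geqslant c\gamma^2$. Then $\|d_k\|\to\infty$ by Theorem 2.2. By (1.2) and (2.2), $\beta_{k+1}\leqslant C\|s_k\|$ with $C=2L\bar\gamma^2/(c\gamma^3)$. The arithmetic-geometric mean inequality, (0.2) and Lemma 2.1 give

$$\Big(\frac{\|d_{m+1}\|}{\|d_1\|}\Big)^{1/m}\leqslant\frac1m\sum_{k=1}^m\frac{\|d_{k+1}\|}{\|d_k\|}\leqslant\frac1m\sum_{k=1}^m\Big(\frac{\bar\gamma}{\|d_k\|}+C\|s_k\|\Big)\to0. \tag{2.3}$$

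The left side is at least $1$ for large $m$, a contradiction. By Theorem 2.1, this settles every case except WWP with $\mu=2$.

*The endpoint $\mu=2$.* Here we apply the same argument to $r_k$, a normalization also used by Dai and Yuan [7]. Put $e_k=g_k/\|g_k\|$. Since $t_k/D_k\leqslant1/2$ and $D_k-\omega_kt_k\geqslant a_{k-1}$, (1.2) gives

$$a_k\geqslant\Big(1-\frac{\omega_k}2\Big)\|g_k\|^2\geqslant\frac{\gamma^2}4\|e_k+e_{k-1}\|^2,\qquad \beta_ka_{k-1}\leqslant\omega_ka_k. \tag{2.4}$$

We check that $\|d_k\|\to\infty$ still holds. Along a subsequence with $d_k$ bounded, Theorem 2.2 would give $a_k\to0$, and hence $e_k+e_{k-1}\to0$. The same theorem gives $e_{k-1}^{\mathrm T}u_{k-1}\to0$, so $g_k^{\mathrm T}u_{k-1}\to0$ on the subsequence. As $d_k+g_k=\|d_k+g_k\|u_{k-1}$, we would obtain

$$\gamma^2\leqslant\|g_k\|^2=a_k+\|d_k+g_k\|\,g_k^{\mathrm T}u_{k-1}\to0,$$

which is impossible.

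Thus Lemma 2.1 applies, and (0.2) gives $\|d_{k+1}\|\leqslant2\beta_{k+1}\|d_k\|$ for large $k$. For these $k$, (2.4) and (2.2) yield $r_{k+1}/r_k\leqslant2\omega_{k+1}\leqslant4L\|s_k\|/\gamma$. Therefore

$$\Big(\frac{r_{m+1}}{r_1}\Big)^{1/m}\leqslant\frac1m\sum_{k=1}^m\frac{r_{k+1}}{r_k}\to0,$$

contrary to Theorem 2.2. ∎

**Remark** The argument also shortens the proof of the general theorem in [4] for methods with $\beta_k\geqslant0$, Wolfe steps, sufficient descent and Property (\*), under the same Assumption. When $\gamma\leqslant\|g_k\|\leqslant\bar\gamma$, that property supplies $b>1$ and $\lambda>0$ such that $\beta_{k+1}\leqslant b$ always, and $\beta_{k+1}\leqslant1/(2b)$ if $\|s_k\|\leqslant\lambda$. Hence $\beta_{k+1}\leqslant1/(2b)+(b/\lambda)\|s_k\|$. The upper bound in (2.3) then tends to $1/(2b)<1$, which gives the same contradiction.

## 3 Counterexamples

In this section the line search is WWP and $1<\mu<2$. Each function is prescribed on finitely many disjoint compact sets. We extend it by cutoff functions to a $C^\infty$ function equal to $\|x\|^2$ for large $\|x\|$, so the Assumption holds.

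The first example refutes the statement of [1] for every such $\mu$ and all $\delta,\sigma$.

**Example 3.1** Choose $T>\max\{3,1/\sigma,1/(2-\mu)\}$ and an even function on $\mathbf R$ with

$$f(1)=-3\delta,\quad f(2)=0,\quad f(3)=\delta T,\qquad f'(1)=f'(3)=T,\quad f'(2)=1.$$

Starting at $x_1=3$, the Algorithm can run as in Tab. 1.

Tab. 1 Half of a cycle

| $k$ | $x_k$ | $g_k$ | $\beta_k$ | $d_k$ |
|---|---|---|---|---|
| 1 | $3$ | $T$ | | $-T$ |
| 2 | $2$ | $1$ | $0$ | $-1$ |
| 3 | $-1$ | $-T$ | $2T^2/(\mu T+1)$ | $T-\beta_3<0$ |
| 4 | $-3$ | $-T$ | $0$ | $T$ |

For the three steps, (0.3) reads $-\delta T\leqslant-\delta T$, $-3\delta\leqslant-3\delta$ and $\delta(T+3)\leqslant2\delta T$. Condition (0.4) reduces to $-1\geqslant-\sigma T$, $T\geqslant-\sigma$ and $T\geqslant\sigma T$. All of these hold, and all step sizes and denominators are positive.

Since $(x_4,d_4)=-(x_1,d_1)$, the run continues by symmetry with period six. It stays in $\Omega$ and has $\beta_k\geqslant0$, but $|g_k|\geqslant1$ for all $k$.

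The direction $d_3$ above points uphill. The next example shows that, for $\mu=3/2$ and for values of $\mu$ arbitrarily close to $2$, excluding such directions does not repair the statement. Its iterates approach a cycle, as in Powell's examples [8].

**Example 3.2** Let $p\geqslant6$ be an integer, $\phi=2\pi/p$, $\mu=1+\cos\phi$ and $\delta\leqslant1/5$. Take a regular $p$-gon of side $2$, traversed counterclockwise. Give each side the orthonormal coordinates $(\xi,\zeta)$ in which it runs from $(0,0)$ to $(2,0)$ with the polygon above it. In each frame, set $f=-\zeta$ on the disc of radius $1/4$ about $(0,0)$, and $f=\zeta$ on the disc of radius $1/4$ about $(1,0)$.

Positive rescaling of $d_{k-1}$ leaves $d_k$ unchanged, so we record directions up to positive factors. Say that the run is in state $S(h)$ if the iterate lies inside a vertex disc at height $\zeta=-3h/5$ and has direction $(1,h)$. We claim that, for all sufficiently small $h>0$, two WWP descent steps lead to state $S(h')$ at the next vertex, where

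$$h'=\frac{h}{\mu(2-h\sin\phi)}\leqslant\frac{2h}5.$$

First take the step $s=(1,h)$. It ends inside the midpoint disc at height $2h/5$ and lowers $f$ by $h/5\geqslant\delta h$. At the new point $t=h$, $\omega=2$ and $D=(\mu+1)h$. The new direction is therefore $(1,-\eta)$, with $\eta=\frac12h\cos\phi$.

In the next frame this direction is $(\cos\phi-\eta\sin\phi,-t)$, where now $t=\sin\phi+\eta\cos\phi$. The search ray passes within $O(h)$ of the next vertex, and $t\geqslant\sin\phi$. For small $h$ it therefore reaches height $-3h'/5$ inside that vertex disc, and we step to this point. In the old frame the step is $\ell(1,-\eta)$ with $0<\ell\leqslant3/2$. It lowers $f$ by

$$\frac{2h}5-\frac{3h'}5\geqslant\frac{4h}{25}\geqslant\delta\ell\eta.$$

Now $\omega=\mu$ and $D=\mu t+\eta$. The next direction is a positive multiple of $(\mu(\cos\phi-\eta\sin\phi),\eta)$, and hence of $(1,h')$. Both steps satisfy (0.4) because $t>0$. This proves the claim.

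To enter $S(h)$, put $x_2=(0,-3h/5)$ and $w=(\sin\phi,-\cos\phi)$. Choose $x_1=x_2-Rw$ outside the discs, with $R>0$. Prescribe $g_1=-(\mu h\sin\phi)w$ and a value $f(x_1)$ large enough for (0.3). Then $g_2^{\mathrm T}d_1>0$, so (0.4) holds, and (1.1) makes $d_2$ a positive multiple of $(1,h)$. The resulting infinite run has $a_k>0$ for all $k$, yet $\|g_k\|=1$ for all $k\geqslant2$.

Thus the bound $\mu\geqslant2$ in Theorem 2.3(b) is sharp, and (2.1) in Theorem 2.3(c) cannot be weakened to $a_k>0$.

## [ References ]

[1] CAO W, WANG K R. Global convergence of a new conjugate gradient method for modified Liu-Storey formula[J]. Journal of East China Normal University (Natural Science), 2010(1): 44-51.

[2] LIU Y, STOREY C. Efficient generalized conjugate gradient algorithms, Part 1: Theory[J]. J Optim Theory Appl, 1991, 69: 129-137.

[3] WEI Z X, YAO S W, LIU L Y. The convergence properties of some new conjugate gradient methods[J]. Appl Math Comput, 2006, 183: 1341-1350.

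[4] GILBERT J C, NOCEDAL J. Global convergence properties of conjugate gradient methods for optimization[J]. SIAM J Optim, 1992, 2(1): 21-42.

[5] WU H, WANG L P, ZHANG H C. An improved spectral conjugate gradient algorithm based on a modified Wolfe line search[EB/OL]. arXiv:2302.09816, 2023.

[6] HAGER W W, ZHANG H C. A new conjugate gradient method with guaranteed descent and an efficient line search[J]. SIAM J Optim, 2005, 16(1): 170-192.

[7] DAI Y H, YUAN Y. A nonlinear conjugate gradient method with a strong global convergence property[J]. SIAM J Optim, 1999, 10(1): 177-182.

[8] POWELL M J D. Nonconvex minimization calculations and the conjugate gradient method[M]//Lecture Notes in Mathematics 1066. Berlin: Springer, 1984: 122-141.
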